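# Planar Range Expansions Demix Evenly Matched Lotka-Volterra Mutualists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that fix the population size at the edge of a growing colony predict that strong enough mutualism keeps two species intermingled there. Chotibut and Nelson suggested that population growth at the frontier might shift the boundary of this mutualistic phase. We prove that in the planar version of their competitive Lotka-Volterra model the phase is absent. We assume that the species are evenly matched (equal birth rates, dispersal rates and carrying capacities $N$), that all deaths are due to competition, that competition between species is no stronger than within species, and that the inoculum is finite and of bounded density. Then, for every $N$ and however stable the well-mixed coexistence, the delay between the first and second species to reach a distant site diverges in probability, and the density of sector boundaries tends to zero. In a channel of any dimension with $W$ sites per cross section, one species gains a lead of $R$ generations within a distance of order $WNR^2$. The proof bounds the delay from below by the arrival-time fluctuations of a single-species Fisher wave. We show from entropy production that in the plane these fluctuations grow at least as the square root of the logarithm of the distance traveled.

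## I. Introduction

Microbial colonies make genetic drift visible. A mixed inoculum of neutral strains spreading over a Petri dish breaks up into sectors, each founded by a single strain [1,2]. Mutualism opposes this demixing, and strongly cross-feeding yeast strains can stay intermingled as they expand [3].

The usual theory treats the frontier as a habitat of its own, with a fixed local population size $N$. The frequency $f$ of species 1 along the frontier then obeys

$$
\partial_t f=D\nabla^2 f+f(1-f)\,[\alpha_1-(\alpha_1+\alpha_2)f]+\sqrt{2f(1-f)/N}\;\Gamma , \tag{1}
$$

where $\Gamma$ is white noise and $\alpha_1,\alpha_2>0$ for mutualists. Simulations and field theory show that when selection is strong compared with drift there is a *mutualistic phase*, in which the density of sector boundaries stays positive [4,5]. For lattice models of this kind, indefinite coexistence has been proved for suitable parameters [6].

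A real frontier, however, is a place where the population is dilute and growing. Chotibut and Nelson [7] studied a competitive Lotka-Volterra model that reproduces the selection term of Eq. (1) at carrying capacity but leaves the population size free. In their strong mutualism regime, two well-mixed species coexist for a time exponential in $N$, yet the fixed-size description misjudges the risk of early fixation. They proposed that this effect could move the boundary of the mutualistic phase in range expansions.

Here we show that the effect of growth is to remove the phase. We add migration to their model, as in Ref. [8], and keep the setting of their strong mutualism analysis: equal birth rates and carrying capacities. We also take equal dispersal rates, so that no species can simply outrun another. For any number of such species and any finite inoculum of bounded density, we prove three results.

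1. The arrival time of a single species at distance $\ell$ is spread over a window of order at least $\sqrt{(\ln\ell)/N}$ in the plane (Theorem 1).
2. In the plane, and in any habitat with at most quadratic volume growth, the frontier demixes completely. This holds for every $N$ and every strength of mutualism that the model allows (Theorem 2).
3. In a channel of any dimension, one species pulls ahead of all others within a distance proportional to the carrying capacity of a cross section (Theorem 3).

As in Ref. [7], "mutualism" means stable coexistence caused by weak competition. Species that raise each other's absolute growth rate, as in Ref. [3], lie outside the model.

Earlier work on diversity in noisy Fisher waves is largely heuristic or numerical [9,10]; see Ref. [11] for rigorous results on fully pushed fronts and Ref. [12] for competition at rough fronts. Roughening of our single-species front has been seen in simulations [13], but we know of no earlier proof. The closest rigorous results are the logarithmic fluctuation bounds for planar first-passage percolation [14,15]. A perturbation of passage times also enters a recent proof of non-coexistence for unequal types in the Richardson model [16]. Those models have independent passage times and no deaths, and types cannot share a site. Our proof of Theorem 1 combines three other ideas: the bound on precision by entropy production in thermodynamic uncertainty relations [17], the free energy method for reversible systems in two dimensions [18,19], and the comparison of a particle system with a time-stretched copy [20].

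Section II defines the model and compares it with a single species. Section III presents the roughening theorem, Sec. IV the demixing theorems, and Sec. V our conclusions. Appendix A contains the a priori estimates, Appendix B the entropy argument, and Appendix C the iteration over length scales.

## II. Spatial Competitive Lotka-Volterra Model

The habitat is a connected graph whose vertices, called demes, have at most $\Delta$ neighbors. There are $k\ge2$ species. Within a deme they react as

$$
S_i\xrightarrow{\;1\;}S_i+S_i,\qquad S_i+S_i\xrightarrow{\;1/N\;}S_i,\qquad S_i+S_j\xrightarrow{\;(1-\beta_{ij})/N\;}S_j , \tag{2}
$$

where $N\ge1$ and time is measured in generations. Each individual also hops to each neighboring deme at rate $D>0$. Throughout the paper we assume

$$
\beta_{ij}\le 1,\qquad \beta_{ij}+\beta_{ji}\ge0\qquad (i\ne j). \tag{3}
$$

For $k=2$, the parameters of Ref. [7] are $\beta_1=\beta_{12}$, $\beta_2=\beta_{21}$ and $s_o=0$. The first condition in Eq. (3) says only that rates are nonnegative. Equation (3) therefore covers the whole mutualistic range $0<\beta_1,\beta_2\le1$, as well as neutral evolution.

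### A. Mean field description

For two species and infinite $N$, the densities $c_i$ in units of $N$ obey

$$
\dot c_i(x)=D\sum_{x'\sim x}[c_i(x')-c_i(x)]+c_i(1-c_1-c_2)+\beta_i c_1c_2 . \tag{4}
$$

For $\beta_1,\beta_2>0$ the reactions have a stable coexistence point $\mathbf c^*$. If $U$ solves the Fisher equation on the same graph, with growth term $U(1-U)$, then $\mathbf c=\mathbf c^*U$ solves Eq. (4). Mean field theory thus admits a frontier that stays perfectly mixed forever. The demixing found below is caused by number fluctuations.

### B. Stochastic dynamics

Let $n_i(x,t)$ be the number of individuals of species $i$ in deme $x$, and let $n=\sum_i n_i$. In each deme, $n_i$ increases by one at rate $n_i$ and decreases by one at rate

$$
\lambda_i=\frac{n_i}{N}\Big[n_i-1+\sum_{j\ne i}(1-\beta_{ij})n_j\Big].
$$

All initial populations are finite. The total population is then dominated by a pure birth process, so it has all moments and the dynamics is well defined. An *inoculum* is a nonempty finite initial population with at most $N$ individuals of each species per deme. Our bounds do not depend on its size or shape, so they include arbitrarily long linear inocula.

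We write $\xi(x,t)$ for the process with only one species. It is the branching-coalescing random walk [21], a standard microscopic model of a noisy Fisher wave. Its death rate in a deme with $a$ individuals is $\lambda(a)=a(a-1)/N$. Equation (3) gives

$$
\lambda_i\ge\lambda(n_i),\qquad \sum_i\lambda_i=\lambda(n)-\frac1N\sum_{i<j}(\beta_{ij}+\beta_{ji})n_in_j\le\lambda(n). \tag{5}
$$

Each species does no better than it would alone, while the community does no worse than a single species. Appendix A turns this into the following comparison.

**Lemma 1.** *Start the $k$-species process from any finite state.*

*(a) It can be coupled to a single-species process with $\xi(\cdot,0)=n(\cdot,0)$ so that $\xi\le n$ at all times.*

*(b) It can be coupled to $k$ independent single-species processes, with any finite initial states $\xi_i(\cdot,0)\ge n_i(\cdot,0)$, so that $n_i\le\xi_i$ for all $i$ at all times.*

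We observe the frontier as it crosses a *target* $B$, a nonempty finite set of demes. Let $|x|$ be the graph distance from $x$ to $B$, and let $B_r=\{x:|x|\le r\}$. For $d=1$ or $2$ we use the volume growth condition

$$
\#B_r\le A\,r^d\quad\text{for all } r\ge1. \tag{V$_d$}
$$

Every target in $\mathbb Z^2$, or in a slab of finite thickness, satisfies (V$_2$) for some $A$. A cross section of a channel satisfies (V$_1$), which implies (V$_2$). We set

$$
g_1(t)=t,\qquad g_2(t)=\ln t .
$$

Let $\sigma^i_r$ be the first time species $i$ is present in $B_r$. Let $\sigma_r$ and $\hat\sigma_r$ be the smallest and second smallest of these $k$ times. For the single-species process the first time in $B_r$ is $\tau_r$. Under (V$_2$), $\sigma_0$ is almost surely finite (Lemma A3), and we define

$$
\operatorname{lag}(B)=\hat\sigma_0-\sigma_0\in[0,\infty].
$$

At a mixed frontier the second species follows closely behind the first, so the lag stays bounded in probability as the target recedes.

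Constants denoted $C$, $C_1$, $C_2$ depend only on $D$, $\Delta$ and $k$. The value of $C$ may change from line to line.

## III. Roughening of a Single-Species Front

For one species, birth and competitive death are reverse reactions. Together with hopping they satisfy detailed balance with respect to independent Poisson occupation numbers of mean $N$. The advance of the front is thus a relaxation toward equilibrium that produces entropy of order $N$ per colonized deme. This limits how punctual the front can be.

**Theorem 1.** *Suppose that $B$ satisfies (V$_d$) with $d=1$ or $2$. For the single-species process started from any finite state, and for all $t\ge2$ and $R\ge1$,*

$$
P(t<\tau_0\le t+R)\le C R\sqrt{\frac{AN}{g_d(t)}} . \tag{6}
$$

An inoculum at a large distance $\ell$ needs a time of order at least $\ell$ to reach the target (Lemma A2). Hence in the plane, at fixed $N$, any time interval of length $o(\sqrt{\ln \ell})$ contains the arrival time with vanishing probability.

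The proof is in Appendix B. Its idea is that a time $s$ before arrival, only demes within a distance of order $s$ can still affect the target. In the plane these demes produce entropy of order $Ns^2$ during a time window of length $s$. The same amount of entropy bounds the effect of lengthening that window, in such a way that every scale $s$ contributes equally. Sharing a delay $R$ among about $\ln t$ scales then gives Eq. (6).

## IV. Strong Mutualism at an Expanding Frontier

### A. Front fluctuations separate the species

Let $p_r(t)=P(\tau_r\le t)$ for the single-species process started from the total population $n(\cdot,0)$, and put

$$
q=\frac1{k(k-1)} .
$$

Lemma 1(a) gives $P(\sigma_r\le t)\ge p_r(t)$. In Lemma 1(b), start every $\xi_i$ from $n(\cdot,0)$. Two species can have entered $B_{r'}$ only if two of the independent $\xi_i$ have, and there are $1/(2q)$ pairs. Thus $P(\hat\sigma_{r'}\le t')\le p_{r'}(t')^2/(2q)$, and

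$$
P(\sigma_r\le t,\ \hat\sigma_{r'}>t')\ \ge\ p_r(t)-\frac{p_{r'}(t')^2}{2q}. \tag{7}
$$

For two species, set $r=r'=0$ and $t=t'$, and integrate over $t$. Whenever $\tau_0$ is almost surely finite, this gives

$$
E\operatorname{lag}(B)\ \ge\ \int_0^\infty p_0(1-p_0)\,dt=\tfrac12E|\tau_0-\tau_0'| , \tag{8}
$$

where $\tau_0'$ is an independent copy of $\tau_0$. Two mutualists in one colony are therefore separated, on average, by at least half the spread between two unrelated colonies. This bound does not involve the $\beta_{ij}$.

We will use Eq. (7) in the following form.

**Lemma 2.** *Assume (V$_2$). Let $0\le r\le r'$ be integers and let $R\ge0$. Suppose that $H\ge0$ and $t_*>0$ are such that the single-species process satisfies*

*(i) $P(\tau_r\le H)\ge7/8$ from every finite state with an individual in $B_{r'}$;*

*(ii) $P(t<\tau_{r'}\le t+H+R)\le q/10$ from every finite state, for all $t\ge t_*$.*

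*Then the $k$-species process, started from any nonempty finite state, satisfies*

$$
P(\hat\sigma_{r'}>\sigma_r+R)\ \ge\ q/4-P(\sigma_{r'}\le t_*). \tag{9}
$$

*Proof.* We may assume $P(\sigma_{r'}\le t_*)<q$, so that $p_{r'}(t_*)<q$. The function $p_{r'}$ is continuous for $t>0$, because the process almost surely does not jump at a given time. It tends to $1$ by Lemma A3. Choose $t>t_*$ with $p_{r'}(t)=q$.

By (i) and the strong Markov property, $p_r(t+H)\ge7q/8$. By (ii), $p_{r'}(t+H+R)\le11q/10$. Equation (7) at the times $t+H$ and $t+H+R$ now bounds the left side of Eq. (9) below by $7q/8-121q/200>q/4$. ∎

### B. Failure of the fixed population size model in the plane

Lemma 2 gives one species a fixed chance of breaking away while the frontier crosses a wide annulus around the target. Appendix C repeats this trial over nested annuli, with the following result.

**Theorem 2.** *Assume Eq. (3) and (V$_2$). For all $R,\varepsilon>0$ there is an $\ell_0$, depending only on $R,\varepsilon,A,N,D,\Delta$ and $k$, such that*

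$$
P\big(\operatorname{lag}(B)\le R\big)\le\varepsilon
$$

*for every inoculum at distance at least $\ell_0$ from $B$.*

**Corollary.** *On $\mathbb Z^2$, assume Eq. (3) and fix $r,R>0$. Let $B$ be the ball of radius $r$ around a deme $y$. As the distance from $y$ to the inoculum tends to infinity, the following event has probability tending to one, uniformly in the inoculum and the $\beta_{ij}$: a single species reaches every deme of $B$, and a further time $R$ passes before any other species enters $B$.*

*Proof.* Apply Lemma A3 at time $\sigma_0$, with each deme of $B$ in turn as the target. For some $H$, all demes of $B$ have been visited by time $\sigma_0+H$ with probability at least $1-\varepsilon$. Now apply Theorem 2 with $H+R$ in place of $R$. ∎

In particular, the probability that two neighboring demes are founded by different species tends to zero. This is the density of sector boundaries, the order parameter of the mutualistic phase [5]. It vanishes for every $N$ and all $0<\beta_1,\beta_2\le1$, whereas Eq. (1) with $\alpha_i=\beta_i$ predicts a positive limit at large $N$. The case $\beta_{ij}=0$ establishes sectoring for neutral strains in this model.

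These statements concern the frontier. A species that falls behind may still invade later, and the interior of the colony may be mixed.

### C. The size of the lag and the demixing length

**Theorem 3.** *Assume Eq. (3), and let $R\ge1$. There is a constant $C$ such that the following hold.*

*(a) Suppose that $B$ satisfies (V$_d$) with $d=1$ or $2$, and that the inoculum is at distance $\ell$ from $B$, where $g_d(\ell)\ge CANR^2$. Then*

$$
P\big(\operatorname{lag}(B)>R\big)\ge q/5 .
$$

*(b) Let the habitat be a channel $\mathbb Z\times\Sigma$, where $\Sigma$ is a connected graph with $W$ vertices. Write $\Sigma_z=\{z\}\times\Sigma$, and place the inoculum in $z<0$. For all integers $L\ge CWNR^2$ and $J\ge1$,*

$$
P\big(\operatorname{lag}(\Sigma_z)\le R\ \text{ for all } 0\le z\le 2JL\big)\le(1-q/4)^J+e^{-L/4}. \tag{10}
$$

The proof is in Appendix C. In part (b), $\Sigma$ may be a box or a torus of any dimension, and $C$ depends on it only through the maximal degree $\Delta$.

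An active phase is usually recognized by a lifetime that grows exponentially with the size of the system. Here we may take $R$ to be any fixed power of $WN$. One species then gets that far ahead of every individual of every other species within a distance polynomial in $WN$. By this finite-size criterion, the frontier has no mutualistic phase in any dimension. For comparison, fixed-size models of three-dimensional expansions show one for every positive symmetric benefit [5].

## V. Conclusions

For evenly matched Lotka-Volterra competitors, stable coexistence does not keep a planar frontier mixed. Equation (1) records only relative fitness, so it cannot distinguish a partner that helps from one that merely competes less. An expanding frontier responds to absolute growth rates. A trailing species gets no help from the leader, and the leader's advance cannot be held back beyond that of a single species. The fluctuations of the front are then enough to separate them. The interactions enter our proofs only through Eq. (5), so the results also hold for any other local death rates that satisfy those two inequalities.

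Several questions remain open. We do not expect our quantitative bounds to be sharp: Kardar-Parisi-Zhang scaling suggests fluctuations of order $\ell^{1/3}$ in the plane [13], and the theory of pulled fronts suggests that $N$ can be replaced by a power of $\ln N$ [9]. We have not proved Theorem 2 in all of $\mathbb Z^3$, where the entropy bound is too weak, nor that the lead in Theorem 3(b) is permanent. Unequal birth or dispersal rates break Lemma 1, and spontaneous death breaks detailed balance. Finally, it would be interesting to know whether arbitrarily weak facilitation restores a mixed frontier.

## Appendix A: Comparison and a priori estimates

*Proof of Lemma 1.* (a) Given $\xi\le n$, match the $\xi(x)$ individuals in each deme with $\xi(x)$ of the $n(x)$ individuals there. Matched individuals give birth and hop together, and unmatched ones do so alone. If $\xi(x)<n(x)$, deaths at $x$ occur separately in the two processes. If $\xi(x)=n(x)$, every death in $n$ is accompanied by one in $\xi$, and $\xi$ has extra deaths at rate $\lambda(n)-\sum_i\lambda_i$. This rate is nonnegative by Eq. (5). Both marginals have the correct rates, and no transition destroys the order.

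(b) Use the same construction for each pair $n_i\le\xi_i$. When $n_i(x)=\xi_i(x)$, every death in $\xi_i$ is accompanied by one in $n_i$, and $n_i$ has extra deaths at rate $\lambda_i-\lambda(n_i)\ge0$. Each $\xi_i$ jumps at the single-species rates determined by its own state, and no two of them jump together. They are therefore independent single-species processes. ∎

**Lemma A1 (decay of overcrowding).** *Let $b=3+D\Delta$. From any finite state, and for all $x$ and $t>0$,*

$$
E\,\xi(x,t)^2\le N^2(b+1/t)^2 . \tag{A1}
$$

*The bound remains true if births are suppressed in some states, and if individuals are removed or edges closed at finitely many deterministic times.*

*Proof.* Write $a=\xi(x)$ and consider the drift of $a^2$. Births contribute at most $a(2a+1)\le3a^2$. Deaths contribute $-a(a-1)(2a-1)/N\le3a^2-2a^3/N$. An edge to a deme with $a'$ individuals contributes $D[a'(2a+1)-a(2a-1)]\le2Da'^2$.

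Let $Q(t)=\max_xE\,\xi(x,t)^2$. Domination by a pure birth process shows that the maximum is attained and that $Q$ is locally Lipschitz, apart from downward jumps at removals. Evaluating the drift at a maximizing deme and using Jensen's inequality gives, for almost every $t$,

$$
\dot Q\le2bQ-2Q^{3/2}/N .
$$

Hence $y=\sqrt Q$ satisfies $\dot y\le by-y^2/N$ wherever it is positive. The function $N(b+1/t)$ is a supersolution that diverges at $t=0$, so it bounds $y$. ∎

**Lemma A2 (finite speed).** *For $\theta>0$ put $\kappa_\theta=1+D\Delta e^\theta$, and write $\kappa=\kappa_1$. From any finite state,*

$$
P(\sigma^i_r\le t)\le e^{\kappa_\theta t+\theta r}\sum_x n_i(x,0)\,e^{-\theta|x|}, \tag{A2}
$$

*and likewise for a single species. Moreover, let $F_t(\eta)$ be the probability that $\tau_0>t$ from the single-species state $\eta$, and let $\delta_x$ denote one individual at $x$. Then*

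$$
0\le F_t(\eta)-F_t(\eta+\delta_x)\le e^{\kappa t-|x|}. \tag{A3}
$$

*Proof.* The drift of $Z_t=\sum_xn_i(x,t)e^{-\theta|x|}$ is at most $\kappa_\theta Z_t$, so $e^{-\kappa_\theta t}Z_t$ is a nonnegative supermartingale. Since $Z\ge e^{-\theta r}$ at time $\sigma_r^i$, optional stopping gives Eq. (A2).

For Eq. (A3), couple the processes $\xi\le\xi'$ started from $\eta$ and $\eta+\delta_x$ so that every birth, hop and death of $\xi$ also occurs in $\xi'$. This is possible because $\lambda$ is nondecreasing on the nonnegative integers. The individuals in $\xi'-\xi$ give birth at rate $1$, hop at rate $D$ per edge, and otherwise only disappear. The same supermartingale, with $\theta=1$, bounds the probability that one of them reaches $B$ by time $t$. ∎

**Lemma A3 (arrival).** *Assume (V$_2$). For all $r\ge0$ and $\varepsilon>0$ there is an $H$, depending only on $r,\varepsilon,A,D,\Delta$, such that from every finite state with an individual in $B_r$,*

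$$
P(\tau_0\le H)\ge1-\varepsilon\qquad\text{and}\qquad P(\sigma_0\le H)\ge1-\varepsilon .
$$

*Proof.* Follow one individual. If it dies, another is present in the same deme, and we follow that one. The resulting position is a simple random walk with rate $D$ per edge, so it suffices to treat this walk.

Let $\phi(x)$ be the probability that the walk from $x$ reaches $\{|x'|\ge L\}$ before $B$. By the Dirichlet principle, $\phi$ minimizes $\sum_{\text{edges}}[\phi(x)-\phi(x')]^2$ among functions equal to $0$ on $B$ and to $1$ on $\{|x|\ge L\}$. The trial function $\min\{1,\ln(1+|x|)/\ln(1+L)\}$ has energy at most

$$
\frac{\Delta}{\ln^2(1+L)}\sum_{|x|<L}\frac1{(1+|x|)^2}\le\frac{CA}{\ln(1+L)},
$$

where we summed over dyadic shells using (V$_2$). The Cauchy-Schwarz inequality along a shortest path to $B$ gives $\phi(x)^2\le CAr/\ln(1+L)$ on $B_r$. Choose $L>r$ so that $\phi\le\varepsilon/2$ there.

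From any point with $|x|<L$, the walk reaches $B$ in unit time with a probability bounded below in terms of $L,D,\Delta$. For large $H$ it has therefore left $\{0<|x|<L\}$ by time $H$ with probability at least $1-\varepsilon/2$. ∎

Equation (A2) requires a bound on the occupation numbers, which we lack at the random time when the frontier approaches the target. The next lemma supplies the substitute.

**Lemma A4 (no sudden crossings).** *Assume (V$_2$). Let $0\le r\le L$ be integers and let $T\ge0$. For every inoculum outside $B_L$,*

$$
P\big(\sigma^i_r\le\min\{\sigma^i_L,\sigma_0\}+T\ \text{ for some } i\big)\le CAN\,e^{C(r+T)-L}. \tag{A4}
$$

*In particular, the same bound holds for $P(\sigma_r\le\sigma_L+T)$.*

*Proof.* Define $\gamma>0$ by $e^{-\gamma}=De^{-D\Delta}$. In unit time, the walk of Lemma A3 makes one prescribed hop and no other with probability at least $e^{-\gamma}$. So whenever $x$ is occupied, $B$ is reached within a further time $|x|$ with probability at least $e^{-\gamma|x|}$.

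Fix $x\notin B$. Let $s_1$ be the first time $x$ is occupied, and let $s_{j+1}$ be the first time at or after $s_j+|x|$ when it is occupied. The expected number of $j$ with $s_j<\sigma_0$ is at most $e^{\gamma|x|}$, and $x$ is empty outside the intervals $[s_j,s_j+|x|)$. Apply Lemma 1(b), Lemma A1 and Jensen's inequality from each time $s_j$. This gives

$$
E\int_0^{\sigma_0}\sqrt{n_i(x,s)}\,ds\le e^{\gamma|x|}\int_0^{|x|}\sqrt{N(b+1/s)}\,ds\le C\sqrt N\,|x|\,e^{\gamma|x|}. \tag{A5}
$$

Now fix $i$, and set $U=\min\{\sigma^i_L,\sigma_0\}$ and $\theta=2\gamma+4$. Note that $U$ is finite and $U\le\sigma^i_r$.

If $U<1$ and $\sigma_r^i\le U+T$, then $\sigma^i_r\le T+1$. By Eq. (A2) this has probability at most

$$
e^{\kappa_\theta(T+1)+\theta r}\,N\sum_{|x|>L}e^{-\theta|x|}.
$$

If $U\ge1$ and $\sigma_r^i\le U+T$, then every $s\in[U-1,U)$ satisfies $s<\sigma^i_r\le s+T+1$. This case therefore has probability at most

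$$
\int_0^\infty P\big(s<U,\ s<\sigma^i_r\le s+T+1\big)\,ds .
$$

On $\{s<U\}$, species $i$ is absent from $B_L$ at time $s$. Apply Eq. (A2) from time $s$, and use $\min\{1,\sum_x a_x\}\le\sum_x\sqrt{a_x}$ for $a_x\ge0$. With Eq. (A5), the integral is at most

$$
e^{[\kappa_\theta(T+1)+\theta r]/2}\sum_{|x|>L}e^{-\theta|x|/2}\,E\int_0^{\sigma_0}\sqrt{n_i(x,s)}\,ds
\le C\sqrt N\,e^{C(r+T)}\sum_{|x|>L}|x|\,e^{-2|x|}.
$$

In both cases, (V$_2$) bounds the sum over $|x|>L$ by $CAe^{-L}$. Summing over $i$ proves Eq. (A4). The last assertion follows because $\sigma_L\le\min\{\sigma_L^i,\sigma_0\}$ for every $i$. ∎

## Appendix B: Arrival times from entropy production

This appendix proves Theorem 1. We may assume $t\ge2^{10}$, $R\le\sqrt t$ and $AN\le t$. Otherwise the right side of Eq. (6) is at least $1$ once $C\ge32$.

### 1. Shrinking windows

Put $t_j=2^{-j-1}t$ for $j=1,\dots,m$. For $d=1$ take $m=1$. For $d=2$ take the largest $m$ with $t_m\ge\sqrt t$, so that $m\ge\frac14\ln t$. In both cases $t_j\ge\sqrt t\ge R$. Let $K=4\kappa+2$ and $\Lambda_j=B_{Kt_j}$.

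For $0\le u\le R/m$, define a modified process $\zeta$ as follows. It evolves like $\xi$ for a time $t-\sum_jt_j\ge t/2$. It then passes through $m$ consecutive windows of lengths $t_j+u$. At the start of window $j$, all individuals outside $\Lambda_j$ are removed and the edges leaving $\Lambda_j$ are closed. Let $\Phi(u)$ be the probability that $\zeta$ avoids $B$ until the final time $t+mu$.

We claim that

$$
|\Phi(u)-P(\tau_0>t+mu)|\le Ce^{-\sqrt t}. \tag{B1}
$$

Apply Dynkin's formula to $F_{t+mu-s}(\zeta_s)$, stopped when $\zeta$ enters $B$. Its initial value is $P(\tau_0>t+mu)$ and its final expectation is $\Phi(u)$. Since $F$ solves the backward equation of $\xi$, the expectation changes only through removed individuals and blocked hops.

From the start of window $j$, the remaining time is at most $4t_j$. By Eq. (A3), removing an individual at $x$, or moving it one step farther from $B$, changes $F$ by at most $e^{4\kappa t_j-|x|}$. Removals and blocked hops in window $j$ involve only demes with $|x|>Kt_j-1$. Lemma A1 gives $E\,\zeta_s(x)\le CN$ for $s\ge1$. The left side of Eq. (B1) is therefore at most

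$$
\sum_{j=1}^m CN\,t_j\,e^{4\kappa t_j}\sum_{|x|>Kt_j-1}e^{-|x|}\le CAN\sum_{j=1}^m t_j^3e^{-2t_j}\le Ce^{-\sqrt t}.
$$

It remains to bound the variation of $\Phi$. To work with finite matrices, suppress births whenever the total population equals $M$, where $M$ exceeds the initial population. As $M\to\infty$, the effect on $\Phi(u)$ vanishes, by domination with a pure birth process. All bounds below are independent of $M$, so we keep this cutoff and continue to write $\Phi$.

### 2. One window

During window $j$, the process killed on entering $B$ is a finite Markov chain. Its states $\eta$ are the configurations on $\Lambda_j$ that vanish on $B$ and have at most $M$ individuals. Let $w(\eta,\eta')$ be its jump rates, $\chi(\eta)$ its killing rate, and $\mathcal G$ its generator including killing. Define

$$
\pi(\eta)=\prod_{x\in\Lambda_j}e^{-N}\frac{N^{\eta(x)}}{\eta(x)!}.
$$

Then $\sum\pi\le1$ and $\pi(\eta)w(\eta,\eta')=\pi(\eta')w(\eta',\eta)$. For a birth and its reverse, this is the identity $a=\lambda(a+1)N/(a+1)$. For hops it follows from the symmetry of the hopping rates. Also,

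$$
\sum_\eta\pi\chi\le D\Delta N\,\#B\;e^{-N\#B}\le D\Delta. \tag{B2}
$$

Introduce the Dirichlet form

$$
\mathcal E(\varphi,\psi)=\tfrac12\sum_{\eta,\eta'}\pi(\eta)w(\eta,\eta')\,[\varphi(\eta')-\varphi(\eta)]\,[\psi(\eta')-\psi(\eta)].
$$

At time $s$ into the window, let $\nu_s(\eta)=\pi(\eta)\rho_s(\eta)$ be the probability of being in state $\eta$ without having visited $B$. Let $\psi_s(\eta)$ be the probability, from that state and time, of avoiding $B$ until the end of the last window. Then $\partial_s\psi_s=-\mathcal G\psi_s$, and detailed balance gives $\partial_s\rho_s=\mathcal G\rho_s$.

The window enters $\Phi$ through the matrix $e^{(t_j+u)\mathcal G}$. Let $\Phi_j$ be the derivative of $\Phi$ with respect to the length of this window alone. Because $\mathcal G$ commutes with its exponential,

$$
\Phi_j=\sum_\eta\nu_s\,\mathcal G\psi_s=-\mathcal E(\rho_s,\psi_s)-\sum_\eta\nu_s\chi\psi_s \tag{B3}
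$$

for every $s$ in the window. We control $\mathcal E(\rho_s,\psi_s)$ by an entropy bound on $\rho$ and a variance bound on $\psi$.

*Entropy.* Let $h(s)=\sum\pi\rho_s\ln\rho_s$, which is at least $-1$. For $s>0$, the function $\rho_s$ is either strictly positive or identically zero on each communicating class. No jumps connect different classes, and we omit those where $\rho_s$ vanishes. Using $-\rho(1+\ln\rho)\le1$ and Eq. (B2),

$$
h'(s)=-\mathcal E(\rho_s,\ln\rho_s)-\sum_\eta\pi\chi\rho_s(1+\ln\rho_s)\le-\mathcal E(\rho_s,\ln\rho_s)+D\Delta .
$$

Since $\nu_0\le1$ and $\ln a!-a\ln N\le a^2/N$, Lemma A1 gives

$$
h(0)\le-\sum_\eta\nu_0\ln\pi\le\sum_{x\in\Lambda_j}\big[N+E\,\zeta(x)^2/N\big]\le CAN\,t_j^d ,
$$

where $\zeta$ is evaluated at the start of the window. Integrating $h'$ over the window, whose length is at most $2t_j$, yields

$$
\int\mathcal E(\rho_s,\ln\rho_s)\,ds\le CAN\,t_j^d . \tag{B4}
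$$

*Variance.* Let

$$
\mathcal V_s=\sum_{\eta,\eta'}\nu_s(\eta)w(\eta,\eta')\,[\psi_s(\eta')-\psi_s(\eta)]^2 ,
$$

and let $v_j$ be its integral over window $j$. The forward and backward equations give

$$
\frac d{ds}\sum_\eta\nu_s\psi_s^2=\mathcal V_s+\sum_\eta\nu_s\chi\psi_s^2\ge\mathcal V_s .
$$

The quantity $\sum\nu\psi^2$ lies in $[0,1]$. It does not change between windows, because the removal of individuals is a deterministic map of the state. Hence

$$
\sum_{j=1}^m v_j\le1. \tag{B5}
$$

The logarithmic mean is at most the arithmetic mean, so $(a-a')^2\le\frac12(a+a')(a-a')(\ln a-\ln a')$ for $a,a'>0$. With the Cauchy-Schwarz inequality and detailed balance, this gives

$$
\mathcal E(\rho_s,\psi_s)^2\le\tfrac12\,\mathcal E(\rho_s,\ln\rho_s)\,\mathcal V_s .
$$

Now average Eq. (B3) over the window. The time integral of its last sum is at most the probability of being killed, and hence at most $1$. By Eq. (B4) and the Cauchy-Schwarz inequality in time,

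$$
|\Phi_j|\le\frac{C\sqrt{AN\,t_j^d\,v_j}+1}{t_j}. \tag{B6}
$$

### 3. Summing over windows

Equations (B5) and (B6) imply

$$
|\Phi'(u)|\le\sum_j|\Phi_j|\le C\sqrt{AN}\Big(\sum_j t_j^{\,d-2}\Big)^{1/2}+\frac2{t_m}.
$$

The right side is at most $C\sqrt{AN/t}$ for $d=1$, and at most $C\sqrt{ANm}$ for $d=2$. Integrating over $0\le u\le R/m$ gives, in both cases,

$$
|\Phi(0)-\Phi(R/m)|\le CR\sqrt{AN/g_d(t)} .
$$

Let $M\to\infty$, and apply Eq. (B1) at $u=0$ and $u=R/m$. Since $e^{-\sqrt t}\le1/\sqrt{g_d(t)}$, Eq. (6) follows. ∎

## Appendix C: Demixing from repeated trials

### 1. Proof of Theorem 2

Choose $J\ge1$ with $(1-q/4)^J\le\varepsilon/4$, and put $\delta=\varepsilon/(4J)$. We construct integer radii

$$
0=L_0<r_1<L_1<\dots<r_J<L_J
$$

that depend only on the parameters listed in the theorem. The probability bounds below hold for every inoculum outside $B_{L_J}$, and we take $\ell_0=L_J+1$. Given $L_{j-1}$, make three choices.

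First, by Lemma A3 and the strong Markov property, choose $H_j$ with

$$
P(\sigma_0>\sigma_{L_{j-1}}+H_j)\le\delta. \tag{C1}
$$

Second, by Lemma A4, choose $r_j>L_{j-1}$ with

$$
P\big(\sigma_0^i\le\min\{\sigma^i_{r_j},\sigma_0\}+H_j+R\ \text{ for some }i\big)\le\delta. \tag{C2}
$$

Third, consider Lemma 2 with $r=L_{j-1}$, $r'=r_j$ and zero in place of $R$. Lemma A3 provides an $H$ satisfying (i). The set $B_{r_j}$ is itself a target satisfying (V$_2$) with constant $A(1+r_j)^2$, so Theorem 1 provides a time $t_{*j}$ satisfying (ii). By Lemma A4, choose $L_j>r_j$ with

$$
P(\sigma_{r_j}\le\sigma_{L_j}+t_{*j})\le\delta. \tag{C3}
$$

Say that trial $j$ succeeds if $\hat\sigma_{r_j}>\sigma_{L_{j-1}}$. This means that the leader enters $B_{L_{j-1}}$ before any other species enters $B_{r_j}$. Trials take place in the order $J,J-1,\dots,1$.

At time $\sigma_{L_j}$, the outcomes of trials $j+1,\dots,J$ are known and $B_{r_j}$ has not yet been visited. Apply Lemma 2 from that time. Let $a_j$ be the probability that trials $j,\dots,J$ all fail, with $a_{J+1}=1$. Equations (9) and (C3) give

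$$
a_j\le(1-q/4)\,a_{j+1}+\delta .
$$

Hence $a_1\le(1-q/4)^J+J\delta\le\varepsilon/2$. The events in Eqs. (C1) and (C2), over all $j$, have total probability at most $\varepsilon/2$.

Suppose that none of those events occurs and that some trial $j$ succeeds. Every species $i$ other than the leader then has $\min\{\sigma^i_{r_j},\sigma_0\}\ge\sigma_{L_{j-1}}$, and therefore

$$
\sigma^i_0>\sigma_{L_{j-1}}+H_j+R\ge\sigma_0+R .
$$

Thus $\operatorname{lag}(B)>R$ with probability at least $1-\varepsilon$. ∎

### 2. Proof of Theorem 3

We use Lemma 2 with $r=r'=0$ and $H=0$. By Theorem 1, condition (ii) holds if $t_*$ is defined by $g_d(t_*)=C_1ANR^2$, with $C_1\ge2$ large enough. Note that $t_*\ge AN$ and $t_*\ge R$.

(a) Equation (A2) with $\theta=1$ and the growth condition give

$$
P(\sigma_0\le t_*)\le CAN\,e^{\kappa t_*-\ell/2}.
$$

This is at most $q/20$ when $\ell\ge C_2t_*$, with $C_2$ large enough. The hypothesis $g_d(\ell)\ge CANR^2$ implies $\ell\ge C_2t_*$ when $C$ is large. Equation (9) then gives the lower bound $q/4-q/20=q/5$.

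(b) Every cross section satisfies (V$_1$) with $A=3W$, so $t_*=3C_1WNR^2$. Let $T_z$ be the first time $\Sigma_z$ is visited. For $z\ge0$, Lemma A4 with target $\Sigma_{z+L}$ and $r=0$ gives

$$
P(T_{z+L}\le T_z+t_*)\le CWN\,e^{Ct_*-L}\le e^{-L/2}, \tag{C4}
$$

provided $L/t_*$ exceeds a large constant.

For $j=1,\dots,J$ let $z_j=(2j-1)L$. Say that trial $j$ succeeds if $\operatorname{lag}(\Sigma_{z_j})>R$ and $T_{z_j+L}>T_{z_j}+R$. Its outcome is known at time $T_{z_j+L}=T_{z_{j+1}-L}$.

Apply Lemma 2 from time $T_{z_j-L}$ with target $\Sigma_{z_j}$, and use Eq. (C4) at $z=z_j-L$ and at $z=z_j$. The probability $a_j$ that the first $j$ trials fail satisfies

$$
a_j\le(1-q/4)\,a_{j-1}+2e^{-L/2},\qquad a_0=1 .
$$

Therefore $a_J\le(1-q/4)^J+(8/q)e^{-L/2}$. This implies Eq. (10) once the constant in $L\ge CWNR^2$ is large enough. ∎
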